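# On the best spectral norm bound from partitions of a tensor into contiguous matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** The partition inequalities of Li, Chen and Li, and Kong estimate the spectral and nuclear norms of a tensor by the norms of its blocks. Kong asked how the partition should be chosen. We answer this question for real $n\times\cdots\times n$ tensors of fixed order $d\ge3$ when the blocks are matrices with consecutive indices. Put $\theta=1/4$ for $d=3$ and $\theta=1/2$ for $d\ge4$. A regular partition whose spectral norm bound is within $O(n^\theta)$ of the best general one can be found in polynomial time. The exponent is optimal in two senses. There are tensors for which a general partition gives the exact norm while every regular partition loses $\Omega(n^\theta)$. Moreover, unless P = NP, no polynomial-time algorithm finds a partition within $n^{\theta-\varepsilon}$ of the best. For the nuclear norm, slicing is already within a constant of the best partition into matrices. If non-consecutive indices are allowed, the spectral gap between regular and general partitions reaches $\Omega(\sqrt{n/\log n})$ in order three.

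**Keywords:** spectral norm, nuclear norm, tensor partition, regular partition, hardness of approximation

**MSC:** 15A60, 15A69, 68Q17

## 1 Introduction

An $n\times\cdots\times n$ tensor $\mathcal T$ of order $d$ is a real array indexed by $[n]^d$, where $[n]=\{1,\dots,n\}$. The order $d\ge3$ is fixed throughout. We use calligraphic letters for tensors and bold letters for vectors and matrices. For a product set $B=I_1\times\cdots\times I_d$, the subtensor indexed by $B$ is written $\mathcal T_B$, and the sets $I_a$ are the *sides* of $B$. If each side consists of consecutive integers, then $B$ is a *box*.

**Definition 1.1.** *The spectral and nuclear norms of $\mathcal T$ are*
$$\|\mathcal T\|_\sigma=\max_{\|\mathbf x_1\|_2=\cdots=\|\mathbf x_d\|_2=1}\langle\mathcal T,\mathbf x_1\circ\cdots\circ\mathbf x_d\rangle,\qquad \|\mathcal T\|_\star=\max_{\|\mathcal X\|_\sigma\le1}\langle\mathcal T,\mathcal X\rangle,$$
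*where $\circ$ is the outer product.*

Computing either norm is NP-hard [1, 2]. Li [3] proposed to estimate them by splitting the tensor into blocks whose norms are easy to compute, such as matrices.

**Definition 1.2.** *A general partition is a partition of $[n]^d$ into boxes, called its blocks. It is regular if it is obtained by successive cuts, each dividing one box into two along one mode. It is a matrix partition if every block has at most two sides of length greater than one.*

For a partition $P$, put
$$U(\mathcal T,P)=\Big(\sum_{B\in P}\|\mathcal T_B\|_\sigma^2\Big)^{1/2},\qquad L(\mathcal T,P)=\Big(\sum_{B\in P}\|\mathcal T_B\|_\star^2\Big)^{1/2}.$$
Li [3] proved $\|\mathcal T\|_\sigma\le U(\mathcal T,P)$ and $L(\mathcal T,P)\le\|\mathcal T\|_\star$ for regular partitions. Chen and Li [4] and, independently, Kong [5] extended both inequalities to general partitions. Kong left open how to choose a good partition for a given tensor. To make the question quantitative, let $U_{\rm gen}(\mathcal T)$ be the minimum of $U(\mathcal T,P)$ over all matrix partitions, and let $U_{\rm reg}(\mathcal T)$ be the minimum over the regular ones.

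**Question 1.1.** *How much smaller than $U_{\rm reg}(\mathcal T)$ can $U_{\rm gen}(\mathcal T)$ be? How close to $U_{\rm gen}(\mathcal T)$ can an efficiently chosen partition come?*

Every matrix partition is within a factor $\sqrt n$ of the best one (Lemma 2.2). We know of no earlier improvement of this factor and of no earlier lower bound. We show that both parts of the question are governed by the exponent
$$\theta=\begin{cases}1/4,&d=3,\\ 1/2,&d\ge4.\end{cases}$$
The largest value of $U_{\rm reg}/U_{\rm gen}$ has exact order $n^\theta$, and the ratio $O(n^\theta)$ is achievable in polynomial time (Theorem 3.1 and Example 3.1). The ratio $n^{\theta-\varepsilon}$ is NP-hard to achieve (Theorem 3.2). This difficulty does not come from the hardness of the norm itself, since all our hard instances have spectral norm $n^{d/2}$. For the nuclear norm, the corresponding ratio is at most a constant (Theorem 3.3). Example 3.2 shows that the exponent $1/4$ depends on the indices being consecutive.

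The closest work on choosing partitions concerns other objectives. Muthukrishnan, Poosala and Suel [6] obtained hardness results and approximation algorithms for tilings of two-dimensional arrays, and dynamic programming over hierarchical tilings is standard in that setting. We also borrow two ideas from the work of Paterson and Yao [7, 8] on binary space partitions: free cuts, and three interlaced families of rods.

Section 2 collects three elementary facts. Section 3 contains the theorems and the two examples, and Section 4 concludes.

## 2 Preliminaries

We write $\|\cdot\|_F$ for the Frobenius norm and $\mathcal J$ for an all-one tensor. A rank-one tensor with $N$ entries, all equal to $\pm1$, has spectral norm $\sqrt N$.

**Lemma 2.1.** [3–5] *If $P$ partitions the index set of $\mathcal T$ into product sets, then*
$$\max_{B\in P}\|\mathcal T_B\|_\sigma\le\|\mathcal T\|_\sigma\le U(\mathcal T,P).$$
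*For a partition into boxes, also $L(\mathcal T,P)\le\|\mathcal T\|_\star$.*

The spectral inequalities do not need consecutive indices. Indeed, as observed in [5], subtensors of a rank-one tensor $\mathcal W$ have rank at most one. Hence $\langle\mathcal T,\mathcal W\rangle\le\sum_B\|\mathcal T_B\|_\sigma\|\mathcal W_B\|_F\le U(\mathcal T,P)\|\mathcal W\|_F$.

**Lemma 2.2.** *For a matrix partition $P$, the function $U(\cdot,P)$ is a norm, and*
$$n^{-1/2}\|\mathcal T\|_F\le U(\mathcal T,P)\le\|\mathcal T\|_F.$$
*Enlarging $n$ by appending zeros does not change $\|\mathcal T\|_\sigma$, $U_{\rm gen}(\mathcal T)$ or $U_{\rm reg}(\mathcal T)$.*

*Proof.* The function is a Euclidean sum of norms, and each block is a matrix of rank at most $n$. A partition of the enlarged tensor restricts to one of $\mathcal T$ with the same value. Conversely, the appended zeros can be cut off first and split into single entries. Both operations preserve regularity. □

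The next lemma is a special case of the decomposability of the spectral norm; see Guan, Jiang and Li [9].

**Lemma 2.3.** *Let $\mathcal E$ be a tensor of any format with $N$ entries. Suppose that $\|\mathcal E\|_\sigma\le\sqrt N$ and that there are two modes in which all fibers of $\mathcal E$ sum to zero. Then $\|\mathcal J+\mathcal E\|_\sigma=\sqrt N$.*

*Proof.* Take an outer product of unit vectors. Let $\alpha,\beta$ be the angles that its factors in those two modes make with the all-one vectors. Its inner product with $\mathcal J+\mathcal E$ is at most
$$\sqrt N\,\big(|\cos\alpha\cos\beta|+|\sin\alpha\sin\beta|\big)\le\sqrt N.$$
The normalized all-one vectors give equality. □

## 3 Main results

We begin with the upper bound, which rests on a geometric lemma. A *slice* of a box is the subset obtained by fixing one coordinate. Let $w\le n$ be powers of two, and divide $[n]$ into consecutive *basic intervals* of length $w$. A box in $[n]^3$ is *aligned* if one side is a single index and the other two are unions of basic intervals.

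**Lemma 3.1.** *For every family of pairwise disjoint aligned boxes, there is a regular matrix partition of $[n]^3$ in which each member is a union of at most $16n/w$ blocks.*

*Proof.* The cubes of level $j$ are the dyadic cubes of side $n/2^j$, for $0\le j\le\log_2(n/w)$. At level $j$ we maintain disjoint *active* boxes, each contained in a cube of that level. Initially $[n]^3$ is the only active box. At each level we perform two steps.

1. While a member $C$ meets an active box $X$ in a slice of $X$, cut out that slice and make it a final block. The parts of $X$ on either side remain active.
2. Unless this is the last level, cut each active box along the three middle planes of its cube.

For each member $C$ and each cube $Q$ of the current level, the set $C\cap Q$ either lies in one active box or meets none. Step 2 clearly preserves this property. In Step 1, the slice removed is the whole of $C\cap Q$. Any other member meets $X$ in a box disjoint from the slice, hence on one side of it. So Step 1 preserves the property too.

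Consequently, if $C\cap Q$ is a slice of $Q$, it is no longer active after Step 1. At the last level every nonempty $C\cap Q$ is such a slice. The remaining active boxes therefore meet no member, and we cut them into single entries.

Fix a member $C$. A block of $C$ created at level $j\ge1$ has the form $C\cap Q$, where the parent cube $Q'$ meets $C$ but not in a slice of $Q'$. Each of the two sides of $C$ made of basic intervals meets at most $2^{j-1}$ dyadic intervals of level $j-1$, and contains all but at most two of them. There are thus at most $4\cdot2^{j-1}$ such parents. Each has at most four children meeting $C$. The number of blocks of $C$ is at most
$$1+\sum_{j=1}^{\log_2(n/w)}16\cdot2^{j-1}\le16n/w.\qquad\square$$

**Theorem 3.1.** *Every $n\times\cdots\times n$ tensor of order $d$ satisfies*
$$U_{\rm reg}(\mathcal T)\le\begin{cases}8n^{1/4}\,U_{\rm gen}(\mathcal T),&d=3,\\ n^{1/2}\,U_{\rm gen}(\mathcal T),&d\ge4.\end{cases}$$
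*For rational $\mathcal T$ and fixed $d$ and $\delta>0$, a regular matrix partition $R$ with $U(\mathcal T,R)\le(1+\delta)U_{\rm reg}(\mathcal T)$ can be found in polynomial time.*

*Proof.* The bound for $d\ge4$ follows from Lemma 2.2. Let $d=3$, suppose first that $n$ is a power of two, and choose a power of two $w$ with $\sqrt n\le w\le\sqrt{2n}$.

Let $P$ be a matrix partition. Up to the order of the modes, each block has the form $B=\{x\}\times I\times I'$. Define its *core* by replacing each of $I,I'$ with the union of the basic intervals it contains. Write $\mathcal T=\mathcal T'+\mathcal T''$, where $\mathcal T''$ agrees with $\mathcal T$ on the cores and vanishes elsewhere.

The part of $B$ outside its core is covered by at most $4w$ rows and columns, even when the core is empty. Each has Euclidean norm at most $\|\mathcal T_B\|_\sigma$. Hence
$$\|\mathcal T'\|_F^2\le4w\,U(\mathcal T,P)^2.$$
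Apply Lemma 3.1 to the nonempty cores, obtaining a regular matrix partition $R$. A block inside the core of $B$ has spectral norm at most $\|\mathcal T_B\|_\sigma$, so
$$U(\mathcal T'',R)^2\le\frac{16n}{w}\,U(\mathcal T,P)^2.$$
By Lemma 2.2,
$$U(\mathcal T,R)\le\big(2\sqrt w+4\sqrt{n/w}\big)U(\mathcal T,P)\le(2^{5/4}+4)\,n^{1/4}\,U(\mathcal T,P).$$
For other $n$, pad to the next power of two and use $2^{1/4}(2^{5/4}+4)<8$.

For the algorithm, let $\Phi(X)$ be the least sum of squared block norms over the regular matrix partitions of a box $X$. If $\mathcal T_X$ is a matrix, then $\Phi(X)=\|\mathcal T_X\|_\sigma^2$ by Lemma 2.1. Otherwise $\Phi(X)$ is the minimum of $\Phi(X')+\Phi(X'')$ over the fewer than $dn$ cuts of $X$. There are at most $n^{2d}$ boxes, and it suffices to compute the matrix norms to a small relative error. □

We turn to the lower bounds. They use tensors that repeat a small combinatorial pattern periodically. For $p\in[m]^3$, let $\ell(p,a)$ be the line of $[m]^3$ through $p$ on which only coordinate $a$ varies.

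**Definition 3.1.** *A pattern of size $m\ge2$ consists of a set $V\subseteq[m]^3$ and a nonempty set of directions $D_p\subseteq\{1,2,3\}$ for each $p\in V$. It is solvable if one can choose for every $p\in V$ a line $\ell(p,a)$ with $a\in D_p$, so that chosen lines of different directions are disjoint. It is anchored if each of $\{1\},\{2\},\{3\}$ occurs among the sets $D_p$.*

**Lemma 3.2.** *Deciding whether an anchored pattern is solvable is NP-hard, with $m$ given in unary.*

*Proof.* Read directions modulo 3. Two lines of different directions meet exactly when they lie in a common plane $\{p:p_c=t\}$. Give each such plane a sign $\tau_c(t)$, where $+$ admits only direction $c+1$ and $-$ admits only direction $c-1$. Call direction $a$ *open* at $p$ if
$$\tau_{a-1}(p_{a-1})=+\quad\text{and}\quad\tau_{a+1}(p_{a+1})=-.$$
A pattern is solvable exactly when the signs can be chosen so that every $p\in V$ has an open direction in $D_p$.

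Deciding whether a 3-uniform hypergraph has a 2-coloring without monochromatic edges is NP-complete [10]. Given such a hypergraph on $[h]$, put $m=2h+3$ and take the following points.

- For $v\in[h]$ and $c\in\{1,2,3\}$, take the point with coordinate $c$ equal to $h+v$ and the other two equal to $v$. Allow directions $c-1$ and $c+1$. The sign $\tau_c(h+v)$ affects no other point. It can be chosen to open an allowed direction exactly when $\tau_{c-1}(v)=-$ or $\tau_{c+1}(v)=+$. The three conditions for $v$ together say that $\tau_1(v)=\tau_2(v)=\tau_3(v)$.
- For each edge $u<v<w$, take $(u,v,w)$ and allow all directions. Some direction is open exactly when $\tau_1(u),\tau_2(v),\tau_3(w)$ are not all equal.
- For each $c$, take $(2h+c,2h+c,2h+c)$ and allow only direction $c$. Its planes contain no other point of $V$, so this direction can always be opened.

This pattern is anchored, and it is solvable if and only if the hypergraph is 2-colorable. □

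We now associate a tensor with a pattern. Let $k$ be a power of four, and put
$$s=\begin{cases}2k,&d=3,\\2,&d\ge4,\end{cases}\qquad n=kms.$$
In both cases,
$$\sqrt k=(n/2m)^\theta\ge n^\theta/m.\tag{1}$$
Write each index in the first three modes as $(im+t-1)s+o$. We call $i\in\{0,\dots,k-1\}$ its *period*, $t\in[m]$ its *site*, and $o\in[s]$ its *offset*. The *cell* $Q(\mathbf i,p)$ consists of the entries whose first three indices have periods $\mathbf i=(i_1,i_2,i_3)$ and sites $p=(p_1,p_2,p_3)$.

Take pairwise orthogonal vectors $\mathbf h_0,\dots,\mathbf h_{k-1}\in\{\pm1\}^{2k}$ with zero sums, for instance nonconstant rows of a Sylvester–Hadamard matrix. Put $\mathbf f=(1,-1)^T$. Define rank-one tensors with the format of a cell by
$$\mathcal W_g=\begin{cases}\mathbf h_g\circ\mathbf h_g\circ\mathbf h_g,&d=3,\\ \mathbf f\circ\mathbf f\circ\mathbf f\circ\tilde{\mathbf h}_g\circ\mathbf 1\circ\cdots\circ\mathbf 1,&d\ge4.\end{cases}$$
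Here $\tilde{\mathbf h}_g$ is the concatenation of $m$ copies of $\mathbf h_g$, and the all-one vector $\mathbf 1\in\mathbb R^n$ occurs $d-4$ times.

For $p\in V$, let $\mathcal E_p$ equal $\mathcal W_g$ on each cell $Q(\mathbf i,p)$, where
$$g=\sum_{a\in D_p}i_a\bmod k,\tag{2}$$
and let it vanish elsewhere. Finally, set
$$\mathcal E=\sum_{p\in V}\mathcal E_p,\qquad\mathcal T=\mathcal J+\sqrt k\,\mathcal E.\tag{3}$$
The entries of $\mathcal T$ are the integers $1$ and $1\pm\sqrt k$.

**Lemma 3.3.** *The tensor (3) has $\|\mathcal T\|_\sigma=n^{d/2}$. If the pattern is solvable, then also $U_{\rm gen}(\mathcal T)=n^{d/2}$.*

*Proof.* Let $\ell$ be a line of direction $a$ in $[m]^3$. A *rod* of $\ell$ is the union of the cells $Q(\mathbf i,q)$ with $q\in\ell$, where $i_a$ varies and the other two periods are fixed. It is a box. The rods of $\ell$ contain $n^d/m^2$ entries in all.

Divide each rod into matrix blocks, called *plates*. For $d=3$, fix the index in one mode other than $a$, which gives $n\times2k$ plates. For $d\ge4$, fix all indices except those in modes $a$ and $4$, which gives $n\times n$ plates.

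Suppose that $p\in V\cap\ell$ and $a\in D_p$. Let $B$ be an $n\times r$ plate of $\ell$, with rows indexed by mode $a$. Each nonzero row of $(\mathcal E_p)_B$ is $\pm\mathbf h_g$ if $d=3$, and $\pm\tilde{\mathbf h}_g$ if $d\ge4$. By (2), every value of $g$ occurs in exactly $s$ rows. Orthogonality gives
$$\|(\mathcal E_p)_B\|_\sigma^2=sr=\frac{|B|}{km}.\tag{4}$$
Summing over the plates of $\ell$ and using Lemma 2.1, we get $\|\mathcal E_p\|_\sigma^2\le n^d/(km^3)$. The entries with given sites form a product set, so the same lemma yields
$$\|\mathcal E\|_\sigma^2\le\sum_{p\in V}\|\mathcal E_p\|_\sigma^2\le n^d/k.$$
All fibers of $\mathcal E$ in the first two modes sum to zero. Hence $\|\mathcal T\|_\sigma=n^{d/2}$ by Lemma 2.3.

Now take a solution of the pattern. Distinct chosen lines are disjoint, so every point of $V$ on a chosen line has chosen that line. Let $P$ consist of the plates of the chosen lines and the remaining single entries, which all equal 1. At most $m$ of the tensors $\mathcal E_p$ are nonzero on a plate $B$, and they occupy different rows. Thus (4) gives $k\|\mathcal E_B\|_\sigma^2\le|B|$. The rows and columns of $\mathcal E_B$ sum to zero, so $\|\mathcal T_B\|_\sigma^2=|B|$ by Lemma 2.3. Therefore $U(\mathcal T,P)^2=n^d$. □

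A *grid* is a set of $m^3$ entries obtained by fixing the three periods, the three offsets and all indices beyond the third. We identify it with $[m]^3$ through the sites. The $n^d/m^3$ grids partition $[n]^d$. Given a partition $P$, call an entry with sites $p\in V$ *broken* if none of the lines $\ell(p,a)$, $a\in D_p$, of its grid lies in a single block.

**Lemma 3.4.** *Let $\mathcal T$ be the tensor (3), and let $P$ be a general partition for which every grid has a broken entry. Then*
$$U(\mathcal T,P)\ge\frac{n^\theta}{6m^4}\,\|\mathcal T\|_\sigma.$$

*Proof.* Consider a broken entry of a block $B$, with sites $p$ and periods $\mathbf i$. For each $a\in D_p$, side $a$ of $B$ contains some but not all indices of period $i_a$. Since the side is an interval, at most two periods have this property.

The broken entries of $B$ are therefore covered by at most $8m^3$ sets $S\subseteq B$, each defined by prescribing $p\in V$ and the periods $i_a$ for $a\in D_p$. Each $S$ is a product set on which the value (2) is constant. Thus $\mathcal E_S$ has rank one and entries $\pm1$, and
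$$|S|=\|\mathcal E_S\|_\sigma^2\le\|\mathcal E_B\|_\sigma^2.$$
There are at least $n^d/m^3$ broken entries, so $U(\mathcal E,P)^2\ge n^d/(8m^6)$. By Lemmas 2.1, 2.2 and 3.3,
$$\frac{\sqrt k}{3m^3}\,n^{d/2}\le\sqrt k\,U(\mathcal E,P)\le U(\mathcal T,P)+n^{d/2}\le2U(\mathcal T,P).$$
Now apply (1). □

**Theorem 3.2.** *Fix $d\ge3$ and $0<\varepsilon<\theta$. For integer $n\times\cdots\times n$ tensors of order $d$ with $\|\mathcal T\|_\sigma=n^{d/2}$, it is NP-hard to distinguish between*
$$U_{\rm gen}(\mathcal T)=\|\mathcal T\|_\sigma\qquad\text{and}\qquad U_{\rm gen}(\mathcal T)>n^{\theta-\varepsilon}\|\mathcal T\|_\sigma.$$
*Consequently, unless P = NP, no polynomial-time algorithm finds for every $\mathcal T$ a matrix partition whose bound is at most $n^{\theta-\varepsilon}U_{\rm gen}(\mathcal T)$.*

*Proof.* Given an anchored pattern of size $m$, let $k$ be the least power of four exceeding $(6m^4)^{\lceil1/\varepsilon\rceil}$. The tensor (3) can be written down in time polynomial in $m$, and $n^\varepsilon>6m^4$. By Lemma 3.3 its norm is $n^{d/2}$, and the first alternative holds if the pattern is solvable.

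Suppose the pattern is not solvable, and let $P$ be any matrix partition. Assume that some grid has no broken entry. In this grid, choose for each $p\in V$ a line $\ell(p,a)$, $a\in D_p$, that lies in a single block. The choice is not a solution, so two chosen lines of different directions meet. They lie in the same block $B$. Being a product set, $B$ contains the whole plane of the grid that they span.

Let $c$ be the third direction. Since the pattern is anchored, some chosen line has direction $c$. It meets that plane and so also lies in $B$. Then $B$ has three sides of length greater than one, a contradiction.

Every grid therefore has a broken entry, and Lemma 3.4 gives the second alternative. Lemma 3.2 completes the reduction. For the last assertion, apply the first with $\varepsilon/2$ and evaluate the returned bound to within a factor of two. □

**Remark 3.1.** Suppose blocks may have $d-2$ sides of length at most $r$ instead of length one. Slicing such blocks into matrices increases $U$ by a factor of at most $r^{(d-2)/2}$. The NP-hard gap in Theorem 3.2 therefore persists for these thicker blocks whenever $r=n^{o(1)}$.

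The nuclear norm behaves differently. For $a<b$, let $P_{ab}$ be the regular partition into $n\times n$ matrices obtained by fixing all indices except those in modes $a$ and $b$.

**Theorem 3.3.** *For every $\mathcal T$ and every matrix partition $P$,*
$$L(\mathcal T,P)\le\binom d2^{1/2}\max_{a<b}L(\mathcal T,P_{ab}).$$

*Proof.* Assign each block of $P$ to a pair $a<b$ such that it lies in a block of $P_{ab}$. Fix a pair and a block $X\in P_{ab}$. The blocks assigned to this pair and contained in $X$ extend, by single entries, to a partition of $X$. By Lemma 2.1, their squared nuclear norms sum to at most $\|\mathcal T_X\|_\star^2$. Hence $L(\mathcal T,P)^2\le\sum_{a<b}L(\mathcal T,P_{ab})^2$. □

Two examples close this section. The first shows, without any complexity assumption, that Theorem 3.1 is sharp up to a constant.

**Example 3.1.** Take $m=3$ and $V=\{(1,1,1),(2,2,2),(3,3,3)\}$, with $D_{(c,c,c)}=\{c\}$. The three lines
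$$(*,1,1),\qquad(2,*,2),\qquad(3,3,*)$$
are disjoint, so the pattern is solvable.

Let $R$ be a regular matrix partition of the tensor (3). No grid lies in a single block. The first cut that divides a given grid is in some mode $c\le3$, and it divides every line of direction $c$ in that grid. The entry with sites $(c,c,c)$ is therefore broken. Lemmas 3.3 and 3.4 give
$$U_{\rm gen}(\mathcal T)=\|\mathcal T\|_\sigma,\qquad U_{\rm reg}(\mathcal T)\ge\frac{n^\theta}{486}\,\|\mathcal T\|_\sigma.$$
The available sizes $n$ form a geometric progression. By padding with zeros and Theorem 3.1,
$$\max_{\mathcal T\ne0}\frac{U_{\rm reg}(\mathcal T)}{U_{\rm gen}(\mathcal T)}=\Theta(n^\theta).$$

**Example 3.2.** In this example only, blocks may be arbitrary product sets, and a cut may divide a side into any two subsets. For arbitrarily large $n$ we construct a third order tensor with
$$U_{\rm gen}(\mathcal T)=\|\mathcal T\|_\sigma,\qquad U_{\rm reg}(\mathcal T)\ge c\sqrt{n/\log n}\,\|\mathcal T\|_\sigma,\tag{5}$$
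where $c>0$ is absolute. The inequalities of Lemma 2.2 still hold, so this gap is optimal up to $O(\sqrt{\log n})$.

*A sign matrix.* Let $N$ be a large power of two, and put $t=\lceil K\log N\rceil$ for a large constant $K$. Let $\mathbf H=(h_{xz})$ be the Sylvester–Hadamard matrix of order $N$. For $z\ge2$, the set $X_z=\{x:h_{xz}=1\}$ has $N/2$ elements.

Call $A\times B\subseteq[N]^2$ *big* if $|A|,|B|\ge t$. Consider trees of cuts of $[N]^2$ in which only big sets are cut. Such a tree defines a function $\phi$ on $[N]^2$, equal to $1$ on leaves with $|A|<t$, to $-1$ on leaves with $|B|<t$, and to $0$ on big leaves.

There are at most $\exp(O(N^2\log N/t))$ such functions. To see this, note that each leaf has a side of length at least $t$, so there are at most $N^2/t$ leaves. Record:

- the shape of the tree, the modes of the cuts, and which nodes are big;
- the short side of every leaf that is not big;
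- both sides of every big node that has no big child.

These data determine all big nodes from the bottom up, and hence the tree. Within each of the last two items the nodes are disjoint, and each recorded side has at most $|A||B|/t$ elements. So at most $3N^2/t$ indices are recorded, which proves the count.

Choose $\mathbf S=(s_{xy})\in\{\pm1\}^{N\times N}$ uniformly at random. For fixed $\phi$ and $z\ge2$, Hoeffding's inequality gives
$$\Pr\Big[\sum_{x,y\in X_z}\phi(x,y)s_{xy}\ge N^2/8\Big]\le e^{-N^2/32}.$$
For $K$ and then $N$ large enough, a union bound lets us fix $\mathbf S$ with two properties. First, for every $\phi$ and every $z\ge2$,
$$|\{(x,y)\in X_z^2:\phi(x,y)\ne s_{xy}\}|\ge N^2/16.\tag{6}$$
Second, each sign occurs at least $N/4$ times in every row and every column.

*The tensor.* Let $\mathcal F\in\mathbb R^{N\times N\times N}$ have $(x,y,z)$-entry $h_{yz}$ if $s_{xy}=1$, and $h_{xz}$ if $s_{xy}=-1$. Let $\mathcal E$ be the Kronecker product of $\mathcal F$ with $\mathbf f\circ\mathbf f\circ\mathbf f$. Put $n=2N$ and
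$$\mathcal T=\mathcal J+\tfrac12\sqrt N\,\mathcal E.$$
The sets $\{x\}\times\{y:s_{xy}=1\}\times[N]$ and $\{x:s_{xy}=-1\}\times\{y\}\times[N]$ partition $\mathcal F$ into matrices made of distinct rows of $\mathbf H$. Each yields two matrix blocks of $\mathcal E$. These blocks have at least $N^2$ entries, spectral norm $2\sqrt N$, and zero row and column sums. By Lemma 2.3, the resulting bound for $\mathcal T$ is $n^{3/2}$. The normalized all-one vectors attain this value, which proves the equality in (5).

*Regular partitions.* A regular matrix partition $R$ of $\mathcal E$ restricts to one of its subtensor $\mathcal F$. On each branch of the restricted tree, stop at the first set $Y=A\times B\times C$ with $|A|<t$, $|B|<t$ or $|C|=1$. By Lemma 2.1,
$$U(\mathcal E,R)^2\ge\sum_Y\|\mathcal F_Y\|_\sigma^2.$$
For each $z$, the stopped tree induces a tree on $[N]^2\times\{z\}$ of the kind considered above. Denote its function by $\phi_z$. Call $(x,y,z)$ *bad* if $z\ge2$, $x,y\in X_z$ and $\phi_z(x,y)\ne s_{xy}$. By (6), there are at least $(N-1)N^2/16$ bad triples.

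Each $Y$ contains at most $t\|\mathcal F_Y\|_\sigma^2$ of them. If $|A|<t$, they are covered by the sets $\{x\}\times\{y\in B:s_{xy}=-1\}\times C$ for $x\in A$, on each of which $\mathcal F$ has rank one. The case $|B|<t$ is symmetric. Otherwise $C=\{z\}$, and they lie in the all-one subtensor indexed by $(A\cap X_z)\times(B\cap X_z)\times\{z\}$.

Hence $U(\mathcal E,R)^2\ge(N-1)N^2/(16t)$. Since
$$\tfrac12\sqrt N\,U(\mathcal E,R)\le U(\mathcal T,R)+n^{3/2}\le2U(\mathcal T,R),$$
the inequality in (5) follows.

## 4 Conclusions

For partitions into contiguous matrices, passing from regular to general partitions can improve the spectral norm bound by a factor of order $n^{1/4}$ in order three and $n^{1/2}$ in higher order, and by no more. Unless P = NP, no efficient choice of partition has a better worst-case exponent than dynamic programming over regular partitions. In order at least four, that exponent is already achieved by the Frobenius norm. For the nuclear norm, trying the $\binom d2$ slicings is enough up to a constant. For non-consecutive indices in order three, the logarithm in (5) and the best ratio achievable in polynomial time remain open.
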